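# Proving Distribution Properties is Harder than Testing Them: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a prover who has seen only a small part of a distribution help to verify its properties? Herman and Rothblum (ECCC TR25-152) showed that for several natural properties it cannot: either the honest prover draws linearly many samples, or the verifier draws about as many as a tester. Their proof combines a general simulation theorem with moment-matching lower bounds for testers.

We give short, self-contained proofs of the general theorem and of its applications. The method is to draw the prover's samples first, and then overwrite a part of the distribution that they missed. For the $k$-collision probability, this reduces the lower bound to a birthday bound and a finite-difference identity. Neither the simulation theorem nor any known lower bound for testers is needed.

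## 1 Introduction

In an interactive proof for a distribution property [CG18], a verifier holds a few samples from an unknown distribution over $[N]$. An untrusted prover tries to convince it that the distribution has the property. Every label-invariant property can be verified with about $\sqrt N$ samples when the honest prover draws about $N$ [HR23]. Herman and Rothblum [HR25] proved that, for natural properties, a linear cost for the prover is unavoidable.

Two statements in [HR25] are designated as main: a lower bound for the $k$-collision probability (Theorem 1.2), and a general theorem about *simulatable* properties (Theorem 4.3) from which it is derived. We prove both, independently of each other, along with the two other applications in that paper. Theorem numbers follow [HR25].

### 1.1 Our Results

Throughout, $t$ is the sample complexity of the honest prover and $s$ is that of the verifier. Rounds, communication and running time are unrestricted, and $N$ is sufficiently large. The simplest example is generalized uniformity, whose testing complexity for small constant $\varepsilon$ is $\Theta(N^{2/3})$ [BC17].

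**Theorem 1.1** (Uniformity over a subset). *Let $0<\varepsilon\le 1/48$. Every proof system with distance parameter $\varepsilon$ for being uniform over some subset of $[N]$ has $t=\Omega(N)$ or $s=\Omega(N^{2/3}\varepsilon^{-1/3})$.*

**Collision probabilities.** The principal application concerns $\|D\|_k=(\sum_x D(x)^k)^{1/k}$.

**Theorem 1.2** ($k$-collision probability). *For every integer $k\ge2$ and every $\alpha>1$ there is $\varepsilon_{\alpha,k}>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_{\alpha,k}$. Every proof system with distance parameter $\varepsilon$ for the property $\|D\|_k\le\alpha/N^{1-1/k}$ has*
$$t=\Omega(N)\qquad\text{or}\qquad s=\Omega\big(N^{1-1/k}\varepsilon^{-1/k}\big).$$
*The implied constants depend only on $k$ and $\alpha$.*

**On the parameters.** The statement in [HR25] has an unspecified factor $\mathsf{poly}(\varepsilon^{-1})$, which here is explicit. We do not claim that its exponent is optimal.

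The bound matches testing up to a polynomial in $1/\varepsilon$. Indeed, let $U$ be the uniform distribution over $[N]$. If $D$ is $\varepsilon$-far from the property, then $(1-\varepsilon)D+\varepsilon U$ lies outside it, so the triangle inequality gives $N^{1-1/k}\|D\|_k>\alpha+(\alpha-1)\varepsilon$. A tester can detect this gap, since $O(N^{1-1/k}/\xi^2)$ samples suffice to estimate $\|D\|_k^k$ within a factor $1\pm\xi$ [AOST17, Theorem 12]. Our lower bounds do not use this result.

**Properties that are hard to test.** The same argument gives the third application.

**Theorem 1.3.** *Fix $\varepsilon\in(0,1/2)$ and $c\in(0,1)$, and consider either of these properties:*

- *$D$ is within total variation distance $1/2$ of $U$.*
- *$D$ has support size at least $N/2$, among distributions whose nonzero probabilities are at least $1/N$.*

*Every proof system for the property with distance parameter $\varepsilon$ has $t=\Omega(N)$ or $s=\omega(N^{1-c})$. The implied constants depend on $\varepsilon$ and $c$.*

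**Comparison to the original proof.** The only earlier proof we know of is that of [HR25]. It reaches Theorem 1.2 in three stages: it proves the simulation theorem, imports the construction and indistinguishability theorem of [RRSS09], and adapts that construction to be simulatable with the prescribed norm. We replace all three stages by Lemma 4.4 and identity (4).

For Theorem 4.3 we keep two ideas of [HR25]: mixing the input with a known member of the property, and relabeling at random. Their simulation moves the prover's samples away from the input. Ours leaves the samples alone and places the input where they did not fall, so completeness is a single identity. In addition, Markov's inequality replaces their Chernoff bound, which removes their hypothesis on bucket sizes. A standard level-set formula replaces the iterated exchange argument of their Claim 4.6.

**Other related work.** Turning a verifier into a tester by simulating its prover goes back to Chiesa and Gur [CG18]. Equal-mass blocks with independently randomized contents appear in Paninski's uniformity lower bound [Pan08]. Canonne and Wimmer [CW21, Section 4] use randomly permuted blocks with matching moments against testers, observing that a block with few samples reveals nothing. That observation is one half of Lemma 4.4. Our addition is to choose the modified blocks after seeing the prover's samples.

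Obtaining equal power sums from finite differences is classical, as in the Prouhet–Tarry–Escott problem. The weights we use for Theorem 1.3 are essentially those of [RRSS09]. In the opposite direction, Goldreich and Rothblum [GR25] construct properties for which a sublinear prover does help.

## 2 Technical Overview

Consider Theorem 1.1 for a small constant $\varepsilon$. Split the domain into $n=N/3$ triples of mass $1/n$ each. Within each triple, distribute the mass in the proportions $(\frac12,\frac12,0)$, in random order. The resulting distribution is uniform over its support, so the verifier accepts it.

**Overwriting what the prover missed.** A prover with at most $n/2$ samples misses at least half of the triples. Change the proportions in $n/2$ missed triples to $(\frac23,\frac16,\frac16)$, again in random order. The distribution is now far from the property, so the verifier must reject it. This holds even against the prover that runs the honest strategy on its old samples.

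**The verifier cannot notice.** Under either set of proportions, two samples from a triple coincide with probability $1/2$. The verifier therefore sees no difference until three of its samples land in one triple. This takes $\Omega(n^{2/3})$ samples.

### 2.1 Other Properties

For Theorems 1.2 and 1.3, we replace the two triples by constant-length vectors whose first $k-1$ power sums agree. The verifier then needs $k$ samples in one block.

Theorem 4.3 compares the verifier with an optimal tester, so its proof must construct a tester. There we overwrite the missed part with the tester's own input.

## 3 Preliminaries

The total variation distance is
$$\delta_{TV}(D,E)=\tfrac12\sum_x|D(x)-E(x)|=\sum_{x:D(x)>E(x)}\big(D(x)-E(x)\big).$$
A *property* is a sequence $\Pi=(\Pi_N)$, where $\Pi_N$ is a set of distributions over $[N]$. A distribution is *$\varepsilon$-far* from $\Pi_N$ if its distance from every member is at least $\varepsilon$. For a permutation $\pi$, the *relabeling* $\pi D$ gives mass $D(x)$ to $\pi(x)$. Permutations act on tuples entry by entry.

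**Definition 3.1** (Testers and proof systems). A *tester* with distance parameter $\varepsilon$ and error $\rho$ draws samples from $D$. It accepts with probability at least $1-\rho$ if $D\in\Pi_N$, and at most $\rho$ if $D$ is $\varepsilon$-far. We write $s'_\rho(N,\varepsilon)$ for the least sample complexity of such a tester.

In a *proof system*, a verifier drawing at most $s$ samples interacts with a prover. If $D\in\Pi_N$, the honest prover, which draws at most $t$ samples, makes it accept with probability at least $1-\rho$. If $D$ is $\varepsilon$-far, no prover makes it accept with probability above $\rho$. By default $\rho=1/3$.

For $T\in[N]^t$, let $\mathrm{acc}(T,D)$ be the acceptance probability when the verifier samples from $D$ and the honest strategy is run with $T$ as its samples. The honest strategy with a fixed $T$ is one possible cheating prover. Hence
$$\mathbb E_{T\sim D^t}\,[\mathrm{acc}(T,D)]\ge1-\rho\qquad\text{for every }D\in\Pi_N,\tag{1}$$
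$$\mathrm{acc}(T,D)\le\rho\qquad\text{for every }T\text{ and every }\varepsilon\text{-far }D.\tag{2}$$
These are the only forms of completeness and soundness that we use.

The next fact is standard. Let $h_D(u)=|\{x:D(x)>u\}|$.

**Fact 3.2.** *For distributions $D,E$ over the same domain,*
$$\min_\pi\delta_{TV}(D,\pi E)=\frac12\int_0^\infty|h_D(u)-h_E(u)|\,du.$$

*Proof.* The sum $\sum_x|D(x)-(\pi E)(x)|$ is the integral over $u\geq 0$ of the size of the symmetric difference of $\{D>u\}$ and $\{\pi E>u\}$. This size is at least $|h_D(u)-h_E(u)|$. If $\pi E$ is sorted in the same order as $D$, the two sets are nested and equality holds for every $u$. □

## 4 Formal Proofs

**Definition 4.1.** For distributions $D,E$ over $[N]$, the distribution $\mathtt{MIX}(D,E)$ over $[2N]$ gives mass $D(x)/2$ to $x$ and mass $E(x)/2$ to $N+x$.

**Definition 4.2.** A property $\Pi$ is *simulatable* if there are constants $C,\tau>0$ such that for every $N$:

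1. $\Pi_N$ is the set of all relabelings of one distribution $Y_N$.
2. $\mathtt{MIX}(Y_N,Y_N)\in\Pi_{2N}$.
3. Every nonzero probability of $Y_N$ is at most $C/N$ and equals $\tau(1+\tau)^j/N$ for some integer $j$.

This is the definition of [HR25], without its requirements that $\tau<1/100$ and that each nonzero probability occur many times. Closure under relabeling is stated in their Section 2.1 and used in their Claim 4.9.

**Theorem 4.3** (Main theorem, general form). *Let $\Pi$ be simulatable, let $\lambda>0$, and put $\kappa=\frac{\lambda\tau}{2C(1+\tau)}$. For every even $M$, every proof system for $\Pi_M$ with distance parameter $\sigma$ and error $\rho$ has*
$$t>\kappa M\qquad\text{or}\qquad s\ge s'_{\rho+\lambda}(M/2,\,2\sigma).$$

The statement in [HR25] leaves the errors implicit, and its simulation loses $\lambda=0.01$. For any constant $\rho<1/3$, taking $\lambda=1/3-\rho$ gives the usual testing complexity $s'_{1/3}$ on the right. For $\rho=1/3$, taking $\lambda=0.01$ and a majority of three runs gives $s'_{1/3}/3$.

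*Proof.* Suppose $t\le\kappa M$. Put $N=M/2$, $Y=Y_N$ and $Z=\mathtt{MIX}(Y,Y)$. We test a distribution $D$ over $[N]$ as follows.

1. Draw $T\sim Z^t$. Choose an injection $\iota:[N]\to[M]$ whose image avoids $T$ and that satisfies $Z(\iota(x))=Y(x)/2$ for all $x$. If there is none, reject.
2. Define $Q$ by $Q(\iota(x))=D(x)/2$, and $Q=Z$ outside the image of $\iota$.
3. Pick a uniform permutation $\pi$ of $[M]$. Run the protocol with $\pi T$ as the prover's samples and with the verifier sampling from $\pi Q$. Output its verdict.

A sample from $Q$ costs at most one sample from $D$, so the tester draws at most $s$ samples.

**Step 1 rarely rejects.** Suppose $Y$ takes a value $v>0$ exactly $b$ times. Then $Z$ takes the value $v/2$ at $2b$ points, and we need $T$ to miss $b$ of them. In expectation, $tbv$ entries of $T$ land on these points. By Markov's inequality, more than $b$ do so with probability at most $tv$. Points of mass zero are never hit. Summing over the distinct values $v$, Step 1 rejects with probability at most
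$$t\cdot\frac CN\sum_{i\ge0}(1+\tau)^{-i}=\frac{tC(1+\tau)}{\tau N}\le\lambda.$$

**Completeness.** Let $D\in\Pi_N$, and fix a $T$ that passes Step 1. Then $Q=\mu Z$ for a permutation $\mu$ that moves only points in the image of $\iota$. In particular $\mu T=T$, so
$$(\pi T,\pi Q)=(\pi\mu T,\pi\mu Z).$$
Since $\pi\mu$ is uniform, the tester accepts with probability $\mathbb E_\pi[\mathrm{acc}(\pi T,\pi Z)]$. By (1), applied to each $\pi Z\in\Pi_M$, this quantity averages to at least $1-\rho$ over all $T\sim Z^t$. The tester therefore accepts with probability at least $1-\rho-\lambda$.

**Soundness.** Let $D$ be $2\sigma$-far from $\Pi_N$. Whenever Step 1 passes, $Q$ is a relabeling of $\mathtt{MIX}(D,Y)$, so
$$h_Q(u)-h_Z(u)=h_D(2u)-h_Y(2u).$$
Fact 3.2 gives $\delta_{TV}(\pi Q,\Pi_M)=\frac12\delta_{TV}(D,\Pi_N)\ge\sigma$. By (2), the tester accepts with probability at most $\rho$. □

### 4.1 Direct Lower Bounds for Natural Properties

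This subsection uses neither Theorem 4.3 nor Fact 3.2.

Let $p,q$ be distributions over $[m]$, and let $nm\le N$. View $[n]\times[m]$ as a subset of $[N]$, and call $i$ the *block* and $z$ the *position* of the point $(i,z)$. Let $H_r$ be the set of distributions $D(i,z)=g_i(z)/n$ in which $r$ of the $g_i$ are relabelings of $q$ and the other $n-r$ are relabelings of $p$.

**Lemma 4.4.** *Let $k\ge2$ and $1\le r\le n$, and suppose $\sum_zp(z)^j=\sum_zq(z)^j$ for $1\le j<k$. If $H_0\subseteq\Pi_N$ and every member of $H_r$ is $\varepsilon$-far from $\Pi_N$, then every proof system for $\Pi_N$ with distance parameter $\varepsilon$ has*
$$t>n-r\qquad\text{or}\qquad s\ge n/(2r)^{1/k}.$$

*Proof.* First, $\ell<k$ samples from a uniformly random relabeling of $p$ have the same joint law as $\ell$ samples from a uniformly random relabeling of $q$. Indeed, the probability of an outcome $(z_1,\dots,z_\ell)$ is $\mathbb E_\pi\prod_i(\pi p)(z_i)$. This is a symmetric polynomial of degree $\ell$ in the entries of $p$. By Newton's identities, it depends only on their first $\ell$ power sums.

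Now suppose $t\le n-r$. Choose independent uniform blocks for the $t$ samples of the prover and the $s$ samples of the verifier. Let $R$ consist of the first $r$ blocks that the prover missed. Choose independent uniform permutations $\pi_1,\dots,\pi_n$ of $[m]$. Draw the position of each sample in block $i$ independently from $g_i$, and run the protocol on these samples. We compare two choices of the $g_i$.

- **Experiment 0:** $g_i=\pi_ip$ for all $i$. Given the permutations, this is an honest run on a member of $H_0$. By (1), the verifier accepts with probability at least $2/3$.
- **Experiment 1:** $g_i=\pi_iq$ for $i\in R$, and $g_i=\pi_ip$ otherwise. Given the permutations and the prover's samples, the verifier's samples are i.i.d. from a member of $H_r$. By (2), it accepts with probability at most $1/3$.

Condition on the blocks of all $t+s$ samples, but not on the permutations. In each experiment, the tuples of positions in different blocks are then independent. By the first paragraph, the tuple in block $i$ has the same law in both experiments, unless $i\in R$ and the block holds at least $k$ samples. Only the verifier's samples fall in $R$, and their blocks are independent of $R$. Hence
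$$\frac13\le\Pr[\text{some block of }R\text{ holds at least }k\text{ samples}]\le r\binom sk n^{-k}\le\frac{rs^k}{2n^k},\tag{3}$$
which gives the bound on $s$. □

It remains to choose $p$ and $q$. For Theorems 1.1 and 1.2 we first assume $\varepsilon\ge1/N$.

**Proving Theorem 1.2.** Put $L=k/(\alpha-1)$. For each $i\in\{0,\dots,k\}$, take $\binom ki$ weights equal to $L+i$. Give them to $p$ if $k-i$ is odd, and to $q$ if $k-i$ is even. Each list has $m=2^{k-1}$ entries. The $k$-th finite difference of $x^j$ at $L$ is
$$\sum_{i=0}^k(-1)^{k-i}\binom ki(L+i)^j=\begin{cases}0&\text{if }0\le j<k,\\ k!&\text{if }j=k.\end{cases}\tag{4}$$
In particular the two lists have the same total $W\ge mL$. Dividing by $W$ gives distributions $p,q$ whose first $k-1$ power sums agree. Writing $A=\|p\|_k^k$ and $\gamma=k!/W^k$, we also have $\|q\|_k^k=A+\gamma$.

*Membership.* Every weight of $p$ is less than $L+k=\alpha L$. So every entry of $p$ is less than $\alpha/m$, and $A<\alpha^k/m^{k-1}$. Thus $A=\alpha^k\beta^{k-1}$ for a constant $0<\beta<1/m$, and the property reads
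$$\|D\|_k^k\le A/(\beta N)^{k-1}.$$
Take $n=\lceil\beta N\rceil$, so that $nm\le N$ for large $N$. Every $D\in H_r$ has $\|D\|_k^k=(An+\gamma r)/n^k$. In particular, every member of $H_0$ has the property.

*Distance.* Every $E$ with the property satisfies $\|E\|_k^k\le A/(n-1)^{k-1}\le(An+K)/n^k$, for a constant $K>0$ depending only on $k$. Every $D\in H_r$ has all its probabilities at most $1/n$. So, by the mean value theorem,
$$\frac{\gamma r-K}{n^k}\le\|D\|_k^k-\|E\|_k^k\le\sum_{x:D(x)>E(x)}\big(D(x)^k-E(x)^k\big)\le\frac{k}{n^{k-1}}\,\delta_{TV}(D,E).$$
Hence all members of $H_r$ are $\varepsilon$-far for $r=\lceil(k\varepsilon n+K)/\gamma\rceil=O(\varepsilon N)$.

If $\varepsilon\le\varepsilon_{\alpha,k}:=\gamma/(4k)$, then $r\le n/2$ for large $N$. Lemma 4.4 gives $t>n/2=\Omega(N)$ or $s=\Omega(N^{1-1/k}\varepsilon^{-1/k})$. □

**Proving Theorem 1.1.** Take $k=3$, $n=\lfloor N/3\rfloor$, $p=(\frac12,\frac12,0)$ and $q=(\frac23,\frac16,\frac16)$. Both vectors have sum of squares $1/2$, and every member of $H_0$ is uniform over its support.

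Each $q$-block contains points of masses $\frac2{3n}$ and $\frac1{6n}$. A distribution that is uniform over a set either vanishes on one of these points or gives them equal mass. In both cases the block contributes at least $\frac1{6n}$ to the $\ell_1$ distance. So all members of $H_r$ are $\frac r{12n}$-far. Apply Lemma 4.4 with $r=\lceil12\varepsilon n\rceil\le n/2$. □

**The range $\varepsilon<1/N$.** Here Theorems 1.1 and 1.2 hold for any prover. Both properties are closed sets, and we have exhibited distributions that are $1/N$-far from them. By continuity, some $D$ is at distance exactly $\varepsilon$ from the property, with a nearest member $E$. By (1) and (2),
$$\tfrac13\le\mathbb E_{T\sim E^t}[\mathrm{acc}(T,E)-\mathrm{acc}(T,D)]\le\delta_{TV}(E^s,D^s)\le s\varepsilon.$$
Thus $3s\ge1/\varepsilon\ge N^{1-1/k}\varepsilon^{-1/k}$, with $k=3$ for Theorem 1.1. □

**Proving Theorem 1.3.** Choose integers $k>1/c$ and $a\ge4$ with $\frac12-\frac2a\ge\varepsilon$. Expand
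$$f(z)=\prod_{j=1}^{k-1}(a^j-z)=\sum_{i=0}^{k-1}(-1)^iu_iz^i,$$
where the $u_i$ are positive integers. Take $u_i$ weights equal to $a^i$, and give them to $p$ for even $i$ and to $q$ for odd $i$. The equations $f(a^j)=0$ say that the first $k-1$ power sums of the two lists agree. Their common total is
$$W=\tfrac12f(-a)=u_0\prod_{j=2}^{k-1}(1+a^{1-j})\le e^{1/3}u_0.$$
Divide both lists by $W$, pad them with zeros to length $m=W$, and take $n=\lfloor N/W\rfloor$ and $r=n-\lfloor n/a\rfloor$. All nonzero probabilities in $H_0$ and $H_r$ are at least $1/(nW)\ge1/N$.

A member of $H_0$ has at least $nu_0\ge N/2$ points in its support, each of mass at least $1/N$. Any distribution with that many such points is within distance $1/2$ of $U$. So $H_0$ is contained in the second property, which is contained in the first.

All weights of $q$ are at least $a$. Hence any $D\in H_r$ has support size at most $(n-r)W+rW/a\le2N/a$, and so $\delta_{TV}(D,U)\ge1-2/a$. By the triangle inequality, $D$ is $\varepsilon$-far from the first property, and therefore from the second.

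Lemma 4.4 gives $t>\lfloor n/a\rfloor=\Omega(N)$ or $s=\Omega(N^{1-1/k})=\omega(N^{1-c})$. □
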